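# Existence without convexity and an exact bang-bang principle for the stationary Navier–Stokes equations.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary Navier–Stokes equations in a smooth bounded domain of dimension two or three, with bounded distributed controls and Dirichlet data having no flux through any boundary component. No convexity in the control, smallness of the Reynolds number or uniqueness of the flow is assumed. Finitely many wall forces, point velocities and control integrals produced by a relaxed control are shown to be produced exactly by an ordinary one. Optimal controls exist when the state cost is strictly superharmonic in the velocity. For a quadratic state cost with constant coefficients, existence for all such problems is equivalent to superharmonicity. For the Borrvall–Petersson design problem with inertia, finite linearly interpolated resistance and nonzero boundary data, every optimal design takes only the values 0 and 1. Existence for strictly superharmonic costs is also proved for nonstationary plane flows.

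**Key words.** optimal control, Navier–Stokes equations, Young measures, existence theory, bang-bang principle, unique continuation, topology optimization.

**2020 Mathematics Subject Classification.** 49J20, 49J30, 49J45, 76D55.

## 1. Introduction.

A control problem which is not convex in the control can lose its solutions through rapid switching, and flow control is no exception. For a symmetric matrix $A$, consider

$$(1.1)\quad\begin{cases}\text{Minimize}&\int_\Omega y\cdot Ay\,dx&\text{(cost functional)}\\ \text{subject to}&-\mu\Delta y+(y\cdot\nabla)y+\nabla p=u\,\mathrm e^{x_2}e_1,\quad \operatorname{div}y=0,\quad y|_{\partial\Omega}=0,&\text{(state equation)}\\&u(x)\in\{-1,1\}.&\text{(control constraints)}\end{cases}$$

If $A=I$, there is no solution: the flow can be brought arbitrarily close to rest, but never to rest. We shall see that (1.1) has a solution for every viscosity $\mu>0$ as soon as $\operatorname{tr}A\le0$. An example is the cost $\int_\Omega(y_1^2-y_2^2)\,dx$, which is not concave.

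The classical existence results without convexity concern equations linear in the state and costs linear or concave in it; see Neustadt [18], Cellina and Colombo [7], Raymond [19] and Balder [4]. Roubíček [20] admitted nonlinear ordinary and elliptic equations. He requires the uniform concavity of the cost to dominate the product of the adjoint state and the curvature of the nonlinearity. The relaxed problem is then concave, and Bauer's principle applies. Since the adjoint state grows with the cost, this is a smallness condition on the nonlinearity. Steady flows with small data were studied through relaxation by Málek and Roubíček [15].

For scalar equations, oscillating variations give bang-bang results when suitable signs are known; see Mazari, Nadin and Privat [16]. Mazari-Fouquer and Nadin [17] obtain in this way a pointwise second-order condition on the singular set of a parabolic problem. For flows, neither the adjoint state nor the nonlinearity has a sign. This leads to two questions:

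- How much concavity does the cost need when the convective term is large?
- Does the exact bang-bang principle of the linear theory survive?

We show that the convective term demands no concavity at all. Where a relaxed optimal control chatters, the Hessian of the Hamiltonian with respect to the velocity must be positive semidefinite, even for a scalar control. Convection contributes to this Hessian a multiple of the symmetric gradient of the adjoint state, whose trace is zero. Hence only the Laplacian of the cost matters. For abnormal multipliers, the same argument and unique continuation make the adjoint state a rigid motion. Such a multiplier expresses the balance of linear and angular momentum, which is a linear identity and causes no obstruction.

Several ingredients have precedents. Lemma 1 is a variant of the second-order open mapping theorems in [1; Chapter 20] and [3]. Lemma 2 serves the same purpose as the localization in [17], with a different construction. Lemma 3 adapts the density argument of [8]. The absorption of isotropic stresses by the pressure is familiar from convex integration [9], and a trace argument leading to rigid motions appears in a controllability proof in [23; Section 8.4].

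Section 2 proves the existence theorem and the bang-bang principle, and Section 3 examines their sharpness. Section 4 treats topology optimization, where state and control are not additively separated. Borrvall and Petersson [5] obtained 0–1 optimal designs for Stokes flow from concavity, an argument which inertia destroys. For Navier–Stokes flow, intermediate densities [12] or perimeter regularization [11] are used, and to our knowledge the existence of 0–1 optimal designs without regularization has not been proved before. Section 5 deals with nonstationary plane flows.

## 2. Main results.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with smooth boundary $\Gamma$ and outer normal $\mathbf n$. Let $\mu>0$, and let $y_\Gamma$ be a smooth field on $\Gamma$ with zero flux through each component of $\Gamma$. Put

$$\mathcal W:=W^{2,2}(\Omega;\mathbb R^n)\times\big(W^{1,2}(\Omega)/\mathbb R\big),\qquad \mathcal Z:=\{(z,q)\in\mathcal W;\ \operatorname{div}z=0,\ z|_\Gamma=0\}.$$

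We write $D\lambda:=\frac12(\nabla\lambda+\nabla\lambda^\top)$, and $P_\xi:=I-\xi\otimes\xi$ for unit vectors $\xi$. A *rigid motion* is an affine field $\lambda$ with $D\lambda=0$.

A continuous linear map $O:\mathcal W\to\mathbb R^M$ is a *thin observation* if there is a relatively closed null set $\Sigma\subset\Omega$, with $\Omega\setminus\Sigma$ connected, such that $O(z,q)=0$ for all smooth $z,q$ compactly supported in $\Omega\setminus\Sigma$. For instance, $O$ may list the forces and torques on the components of $\Gamma$, differences of mean pressures on parts of $\Gamma$, and the velocities at finitely many points. Our problem is

$$(\mathsf P)\quad\begin{cases}\text{Minimize}&\int_\Omega g(x,y)\,dx+\Theta\big(\int_\Omega h(x,u)\,dx,\ O(y,p)\big)&\text{(cost functional)}\\ \text{subject to}&-\mu\Delta y+(y\cdot\nabla)y+\nabla p=H(x,u),\quad\operatorname{div}y=0,&\text{(state equation)}\\&y|_\Gamma=y_\Gamma,&\text{(boundary condition)}\\&u(x)\in S(x)\ \text{ for a.a. }x\in\Omega,&\text{(control constraints)}\\&(y,p)\in\mathcal W,\quad u\in L^\infty(\Omega;\mathbb R^d).\end{cases}$$

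We assume:

(2.1a) $S$ is measurable, with nonempty compact values in a fixed ball of $\mathbb R^d$.

(2.1b) $H:\Omega\times\mathbb R^d\to\mathbb R^n$ and $h:\Omega\times\mathbb R^d\to\mathbb R^N$ are Carathéodory functions, bounded on bounded sets, and $H(x,\cdot)$ is constant for $x$ outside a measurable control region $\omega\subset\Omega$.

(2.1c) $g(x,r)$ is measurable in $x$ and $C^2$ in $r\in\mathbb R^n$, and $g$ and its $r$-derivatives $g',g''$ are bounded on bounded sets.

(2.1d) $O$ is thin, and $\Theta:\mathbb R^N\times\mathbb R^M\to(-\infty,+\infty]$ is lower semicontinuous.

Thus $\Theta$ can encode arbitrary closed constraints on its arguments. In place of concavity we use strict superharmonicity on the control region:

$$\operatorname{tr}g''(x,r)<0\qquad\text{for a.a. }x\in\omega\text{ and all }r\in\mathbb R^n.\tag{2.2}$$

A triple $(u,y,p)$ satisfying the constraints displayed in $(\mathsf P)$ is an *ordinary process*. A control may have several states, and all of them compete. The relaxed problem $(\mathsf{RP})$ and its *relaxed processes* $(\nu,y,p)$ are obtained by taking Young measures $\nu$ with $\operatorname{supp}\nu_x\subset S(x)$ and replacing $H(x,u)$ and $h(x,u)$ by

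$$\bar H(x):=\int H(x,s)\,\nu_x(ds),\qquad\bar h(x):=\int h(x,s)\,\nu_x(ds).$$

A relaxed process *chatters* if, for all $x$ in a set of positive measure, $H(x,\cdot)$ is not $\nu_x$-a.e. constant.

We use the following known facts; see [10] for the Stokes and Navier–Stokes theory.

**(F1)** The map $(z,q)\mapsto-\mu\Delta z+\nabla q$ is an isomorphism of $\mathcal Z$ onto $L^2(\Omega;\mathbb R^n)$. The operator $\mathcal S$ taking the force to the velocity is symmetric in $L^2$ and extends boundedly from $W^{-1,2}$ to $W_0^{1,2}$. The $W^{2,2}$-estimate also holds with boundary data in $W^{3/2,2}$.

**(F2)** For bounded $f$ and bounded $a\ge0$, the problem $-\mu\Delta y+(y\cdot\nabla)y+ay+\nabla p=f$, $\operatorname{div}y=0$, $y|_\Gamma=y_\Gamma$ has a solution. For each $\gamma<\infty$, all solutions are bounded in $W^{2,\gamma}\times(W^{1,\gamma}/\mathbb R)$ in terms of $\|f\|_\infty$, $\|a\|_\infty$ and the fixed data. In particular, $y\in C^1(\bar\Omega;\mathbb R^n)$.

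**(F3)** Let $U\subset\Omega$ be open and $\beta_1\in C^1(\bar\Omega;\mathbb R^n)$, and let the matrix $\beta_0$ and the force $f$ be bounded. A distributional solution $\lambda\in L^2(U;\mathbb R^n)$ of

$$-\mu\Delta\lambda+(\beta_1\cdot\nabla)\lambda+\beta_0\lambda+\nabla\pi=f,\qquad\operatorname{div}\lambda=0\tag{2.3}$$

belongs to $W^{2,\gamma}_{\rm loc}$ for all $\gamma<\infty$. If $f=0$, then for concentric balls $B_\rho\subset B_{2\rho}\subset U$, with $[\cdot]$ denoting the Hölder seminorm,

$$\rho\sup_{B_\rho}|\nabla\lambda|+\rho^{3/2}[\nabla\lambda]_{1/2,B_\rho}+\rho^{2-n/2}\|\nabla^2\lambda\|_{L^2(B_\rho)}\le C\rho^{-n/2}\|\lambda\|_{L^2(B_{2\rho})}.\tag{2.4}$$

(Take the curl to eliminate $\pi$, and use the interior estimates for the Laplacian on $\operatorname{curl}\lambda$ and on $\lambda$.)

**(F4)** (Lin, Uhlmann and Wang [14].) If moreover $U$ is connected, $f=0$, and $\int_{B_\rho(x_0)}|\lambda|^2dx=\mathcal O(\rho^k)$ as $\rho\to0$ for some $x_0\in U$ and all $k$, then $\lambda=0$ in $U$.

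By (F2) and the weak\* compactness of Young measures [21], the relaxed processes form a nonempty set which is sequentially compact for weak\* convergence of $\nu$ and weak convergence in $\mathcal W$. The quantities $\int g(x,y)$, $\int\bar h$ and $O(y,p)$ are continuous along such sequences. Hence $(\mathsf{RP})$ has a solution.

The linearized state equation need not be invertible, so we begin with an open mapping lemma for singular points. Let $X,Y$ be Banach spaces and let $F:X\to Y$ be of class $C^2$ with $F(0)=0$. Suppose that the range of $F'(0)$ has finite codimension, so that it is closed. Its annihilator $\Lambda\subset Y^*$ is the space of *multipliers*. A linear functional $c$ on $\Lambda$ is *persistent* if every closed subspace of finite codimension in $\ker F'(0)$ contains a sequence $w_k$ with

$$\langle m,F''(0)(w_k,w_k)\rangle\to c(m)\qquad\text{for all }m\in\Lambda.$$

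A multiplier $m$ is *nonnegative* if $c(m)\ge0$ for all persistent $c$.

**Lemma 1.** *Suppose that $\langle m,F(\cdot)\rangle\equiv0$ for every nonnegative multiplier $m$. Then $F$ maps every neighbourhood of $0$ onto a neighbourhood of $0$ in the closed linear span $Y_0$ of $F(X)$.*

*Proof.* Both $F'(0)$ and $F''(0)$ take values in $Y_0$. Let $Y_1:=Y_0/\operatorname{Im}F'(0)$, and let $\mathcal B$ be $F''(0)$ followed by the quotient map. By the Hahn–Banach theorem, every functional on the finite-dimensional space $Y_1$ is induced by a multiplier. We may therefore regard persistent functionals as points of $Y_1$, namely as the limits of $\mathcal B(w_k,w_k)$.

By assumption, no nonzero functional on $Y_1$ is nonnegative at all these points. So $0$ is interior to the convex hull of finitely many of them, say $c_1,\dots,c_J$. Choose successively $w_j\in\ker F'(0)$ with $\mathcal B(w_i,w_j)=0$ for $i<j$, and with $\mathcal B(w_j,w_j)$ so close to $c_j$ that $0$ is still interior to the convex hull of these vectors. Then $\sum t_j^2\mathcal B(w_j,w_j)=0$ for some $t_j>0$. For $w:=\sum t_jw_j$ we get $\mathcal B(w,w)=0$, and the vectors $\mathcal B(w,w_j)=t_j\mathcal B(w_j,w_j)$ span $Y_1$.

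For $(\zeta,\eta)\in X\times\ker F'(0)$, put $\Xi_\tau(\zeta,\eta):=\tau^{-2}F(\tau(w+\eta)+\tau^2\zeta)$. As $\tau\to0$, these maps converge with their first derivatives, uniformly on bounded sets, to

$$\Xi_0(\zeta,\eta):=F'(0)\zeta+\tfrac12F''(0)(w+\eta,w+\eta).$$

By the choice of $w$, there is $\zeta_0$ with $\Xi_0(\zeta_0,0)=0$, and $\mathcal A:=\Xi_0'(\zeta_0,0)$ maps onto $Y_0$.

Graves' theorem [13] gives $\delta>0$ with the following property: if a map differs from $\mathcal A$ on a ball of radius $\rho$ by a $\delta$-Lipschitz map, then its image contains the ball of radius $\delta\rho$ about the image of the centre. This applies to $\Xi_\tau$ on a fixed small ball about $(\zeta_0,0)$, for all small $\tau$. Since $\Xi_\tau(\zeta_0,0)\to0$, the image is a neighbourhood of $0$. The corresponding arguments of $F$ tend to $0$ uniformly as $\tau\to0$. □

Next we construct variations which produce persistent functionals. For a solenoidal $y\in C^1(\bar\Omega;\mathbb R^n)$ and $a\in L^\infty(\Omega)$, put

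$$Kz:=(y\cdot\nabla)z+(z\cdot\nabla)y+az,\qquad L(z,q):=-\mu\Delta z+Kz+\nabla q.\tag{2.5}$$

By (F1), $L:\mathcal Z\to L^2$ is a Fredholm operator. For $b_0\in\mathbb R^n$ and $\varphi\in C_c^\infty(\mathbb R^n)$, define

$$Z_\varphi:=\nabla(b_0\cdot\nabla\varphi)-b_0\Delta\varphi,\qquad V_\varphi:=\mu\Delta^2\varphi.$$

Then $Z_\varphi$ is a compactly supported Stokes flow driven in the direction $b_0$:

$$\operatorname{div}Z_\varphi=0,\qquad-\mu\Delta Z_\varphi+\nabla(\mu b_0\cdot\nabla\Delta\varphi)=V_\varphi b_0.\tag{2.6}$$

In particular, take $\varphi=k^{-2}\chi(x)\cos(k\xi\cdot x)$ with $\chi\in C_c^\infty$, $\int\chi^2=2$ and $|\xi|=1$. Then $Z_\varphi=\chi\cos(k\xi\cdot x)P_\xi b_0+\mathcal O(1/k)$ and $V_\varphi=\mu k^2\chi\cos(k\xi\cdot x)+\mathcal O(k)$. Hence, as $k\to\infty$,

$$\int Z_\varphi\otimes Z_\varphi\to P_\xi b_0\otimes P_\xi b_0,\qquad\frac1{\mu k^2}\int V_\varphi Z_\varphi\to P_\xi b_0.\tag{2.7}$$

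**Lemma 2.** *Let $x_0\in\Omega$ be a Lebesgue point of $b\in L^\infty(\Omega;\mathbb R^n)$, let $b_0:=b(x_0)$, and let $\varphi\in C_c^\infty(\mathbb R^n)$. Let $W$ be a subspace of finite codimension in $\{(v,z,q)\in L^\infty(\Omega)\times\mathcal Z;\ L(z,q)=vb\}$. Then there are $(v_\varepsilon,z_\varepsilon,q_\varepsilon)\in W$ such that, as $\varepsilon\to0$,*

$$\int_\Omega z_\varepsilon\cdot Qz_\varepsilon\to\int Z_\varphi\cdot Q(x_0)Z_\varphi,\tag{2.8a}$$

$$\varepsilon^2\int_\Omega v_\varepsilon\,\psi\cdot z_\varepsilon\to\int V_\varphi\,\psi(x_0)\cdot Z_\varphi,\tag{2.8b}$$

$$\int_\Omega\lambda\cdot(z_\varepsilon\cdot\nabla)z_\varepsilon\to-\int Z_\varphi\cdot D\lambda(x_0)Z_\varphi.\tag{2.8c}$$

*Here $Q$ is any bounded matrix field and $\psi$ is any field bounded near $x_0$, both having $x_0$ as a Lebesgue point, and $\lambda\in L^2(\Omega;\mathbb R^n)$ is any field of class $C^1$ near $x_0$.*

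*Proof.* The operator $K$ is bounded from $L^2$ to $W^{-1,2}$, so $G:=\mathcal SK$ is compact on $L^2$. The range of $I+G$ is therefore closed and of finite codimension, and $I+G$ has a bounded right inverse $R$ on it. If $f\in L^2$ and $z+Gz=\mathcal Sf$, then $z\in W_0^{1,2}$, and so $Kz\in L^2$. Hence $L(z,q)=f$ for a unique $q$ with $(z,q)\in\mathcal Z$.

Take $J$ translates $\varphi_1,\dots,\varphi_J$ of $\varphi$ with disjoint supports. For $t\in\mathbb R^J$, put $\varphi^t:=\sum t_j\varphi_j$ and

$$v(x):=\varepsilon^{-2-n/2}V_{\varphi^t}\Big(\frac{x-x_0}\varepsilon\Big),\qquad\zeta(x):=\varepsilon^{-n/2}Z_{\varphi^t}\Big(\frac{x-x_0}\varepsilon\Big).$$

For small $\varepsilon$ these are supported in a ball $B_{C\varepsilon}(x_0)\subset\Omega$, and $\zeta=\mathcal S(vb_0)$ by (2.6). We impose three requirements on $t$:

- $vb$ is orthogonal to all affine fields;
- $\mathcal S(vb)$ lies in the range of $I+G$;
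- the triple $(v,z,q)$ with $z:=R\mathcal S(vb)$ lies in $W$.

These are homogeneous linear conditions, and their number is bounded independently of $\varepsilon$ and $J$. Fix $J$ larger than this bound. For each small $\varepsilon$, choose a solution with $|t|=1$, and mark the resulting functions by the index $\varepsilon$. Since the supports are disjoint,

$$\int\zeta_\varepsilon\otimes\zeta_\varepsilon=\int Z_\varphi\otimes Z_\varphi,\qquad\varepsilon^2\int v_\varepsilon\zeta_\varepsilon=\int V_\varphi Z_\varphi.\tag{2.9}$$

The field $v_\varepsilon b_0$ is orthogonal to affine fields as well. For $f\in L^2$, Poincaré's inequality and (F1) give an affine field $\ell$ with $\|\mathcal Sf-\ell\|_{L^2(B_{C\varepsilon})}\le C\varepsilon^2\|f\|_{L^2}$. Thus

$$\Big|\int(\mathcal S(v_\varepsilon b)-\zeta_\varepsilon)\cdot f\Big|=\Big|\int v_\varepsilon(b-b_0)\cdot(\mathcal Sf-\ell)\Big|\le C\Big(\varepsilon^{-n}\int_{B_{C\varepsilon}}|b-b_0|^2\Big)^{1/2}\|f\|_{L^2}.$$

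Hence $\mathcal S(v_\varepsilon b)-\zeta_\varepsilon\to0$ in $L^2$. As $\zeta_\varepsilon\rightharpoonup0$, we get $z_\varepsilon\rightharpoonup0$, and then $Gz_\varepsilon\to0$. Consequently

$$\|z_\varepsilon-\zeta_\varepsilon\|_{L^2(\Omega)}\to0.\tag{2.10}$$

Both $\zeta_\varepsilon$ and $\varepsilon^2v_\varepsilon$ are bounded by $C\varepsilon^{-n/2}$, so (2.9) and (2.10) yield (2.8a) and (2.8b).

For (2.8c), fix a small ball $B$ about $x_0$ with $\lambda\in C^1(\bar B)$. Away from $x_0$ we have $L(z_\varepsilon,q_\varepsilon)=0$ and $z_\varepsilon\to0$ in $L^2$. By (2.4), $z_\varepsilon\to0$ in $W^{2,2}$ near $\partial B$. The Stokes estimate in $\Omega':=\Omega\setminus\bar B$ gives

$$\|z_\varepsilon\|_{W^{2,2}(\Omega')}\le C\big(\|z_\varepsilon\|_{W^{1,2}(\Omega')}+\|z_\varepsilon\|_{W^{3/2,2}(\partial B)}\big).$$

By interpolation, $z_\varepsilon\to0$ in $W^{2,2}(\Omega')\subset C(\bar\Omega')$. The integral in (2.8c) over $\Omega'$ therefore tends to zero. Integration by parts turns the integral over $B$ into $-\int_Bz_\varepsilon\cdot(D\lambda)z_\varepsilon+o(1)$, and (2.8a) applies. □

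**Lemma 3.** *Let $U$ be connected and let $\lambda$ solve (2.3) with $f=0$.*

*(i) If $\lambda$ vanishes on a set of positive measure, then $\lambda=0$ in $U$.*

*(ii) Let $\beta_1=-y$ and $\beta_0=(\nabla y)^\top$ with $y\in C^1(\bar\Omega;\mathbb R^n)$. If $D\lambda$ vanishes on a set of positive measure, then $\lambda$ is a rigid motion in $U$.*

*Proof.* Let $E$ be the set in question, and centre all balls at a density point $x_0\in U$ of $E$. Every point of $B_\rho$ is then within distance $o(\rho)$ of $E\cap B_\rho$.

In case (i), estimate (2.4) shows that $\Psi(\rho):=\sup_{B_\rho}|\lambda|$ satisfies $\Psi(\rho)\le o(1)\Psi(2\rho)$. Iteration gives $\Psi(\rho)=\mathcal O(\rho^k)$ for all $k$, and (F4) applies.

In case (ii), the identity

$$-(y\cdot\nabla)\lambda+(\nabla y)^\top\lambda=-2(D\lambda)y+\nabla(y\cdot\lambda)$$

shows that every rigid motion $\lambda_0$ solves the same equation, with a suitable pressure. Put $\Psi(\rho):=\sup_{B_\rho}|D\lambda|$. Apply (2.4) to $\lambda-\lambda_0$ and use Korn's inequality $\inf_{\lambda_0}\|\lambda-\lambda_0\|_{L^2(B_{2\rho})}\le C\rho\|D\lambda\|_{L^2(B_{2\rho})}$. This gives

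$$\rho^{1/2}[\nabla\lambda]_{1/2,B_\rho}\le C\Psi(2\rho).\tag{2.11}$$

Again $\Psi(\rho)\le o(1)\Psi(2\rho)$, so $\Psi(\rho)=\mathcal O(\rho^k)$ for all $k$. The first-order Taylor polynomial $\lambda_0$ of $\lambda$ at $x_0$ is therefore a rigid motion. By (2.11), $\lambda-\lambda_0$ vanishes at $x_0$ to infinite order. Now (F4) gives $\lambda=\lambda_0$. □

**Lemma 4.** *Assume (2.1) and (2.2). If a relaxed process chatters, there is another relaxed process with the same values of $\int\bar h$ and $O$ and a strictly smaller value of $\int g$.*

*Proof.* Let $(\nu,y,p)$ chatter. Then some component $H_j(x,\cdot)$ has positive $\nu_x$-variance on a set $E\subset\omega$ of positive measure. Put $\theta(x,s):=H_j(x,s)-\bar H_j(x)$ and

$$b(x):=\int\theta H\,d\nu_x,\qquad b_h(x):=\int\theta h\,d\nu_x.$$

The $j$-th component of $b$ is this variance, so $b\ne0$ on $E$. For small $v\in L^\infty(\Omega)$, the measures $\nu^v_x:=(1+v(x)\theta(x,\cdot))\nu_x$ form an admissible Young measure, with means $\bar H+vb$ and $\bar h+vb_h$.

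Take $a=0$ in (2.5). On $X:=L^\infty(\Omega)\times\mathcal Z\times L^2(\Omega)$ define

$$F(v,z,q,\sigma):=\Big(L(z,q)+(z\cdot\nabla)z-vb,\ \int vb_h,\ O(z,q),\ \int\big(g(x,y+z)-g(x,y)+\sigma^2\big)\Big),$$

with values in $Y:=L^2(\Omega;\mathbb R^n)\times\mathbb R^N\times\mathbb R^M\times\mathbb R$. This map is $C^2$ because $W^{2,2}\subset C(\bar\Omega)$. The range of $F'(0)$ has finite codimension because $L$ is Fredholm.

Let $m=(\lambda,m_h,m_O,\kappa)$ be a multiplier. Test $\langle m,F'(0)\,\cdot\,\rangle=0$ with $q$ and solenoidal $z$ compactly supported in $\Omega\setminus\Sigma$. By de Rham's theorem,

$$-\mu\Delta\lambda-(y\cdot\nabla)\lambda+(\nabla y)^\top\lambda+\nabla\pi=-\kappa g'(x,y),\qquad\operatorname{div}\lambda=0\qquad\text{in }\Omega\setminus\Sigma.\tag{2.12}$$

By (F3), $\lambda\in C^1(\Omega\setminus\Sigma)$. For $w=(v,z,q,\sigma)$ we have

$$\langle m,F''(0)(w,w)\rangle=2\int\lambda\cdot(z\cdot\nabla)z+\kappa\int\big(z\cdot g''(x,y)z+2\sigma^2\big).$$

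Every subspace of finite codimension in $\ker F'(0)$ contains a vector $(0,0,0,\sigma)$ with $\|\sigma\|_{L^2}=1$. So $m\mapsto2\kappa$ is persistent. The elements of such a subspace with $\sigma=0$ form a space $W$ as in Lemma 2. Let $x_0\in E\setminus\Sigma$ be a Lebesgue point of $b$ and of $g''(\cdot,y(\cdot))$, and put

$$Q_m:=\kappa g''(x_0,y(x_0))-2D\lambda(x_0).$$

By (2.8a) and (2.8c), the functional $m\mapsto\int Z_\varphi\cdot Q_mZ_\varphi$ is persistent for every $\varphi$.

Now let $m$ be nonnegative. Then $\kappa\ge0$ and, by (2.7),

$$P_\xi b_0\cdot Q_mP_\xi b_0\ge0\qquad\text{for all unit }\xi,\quad\text{where }b_0=b(x_0)\ne0.\tag{2.13}$$

Given a unit vector $e$, take $\xi$ parallel to $b_0-(b_0\cdot e)e$, or any unit $\xi\perp e$ if this vector vanishes. Then $P_\xi b_0=(b_0\cdot e)e$. The vectors $e$ with $b_0\cdot e\ne0$ are dense in the sphere, so $Q_m$ is positive semidefinite. On the other hand, $\operatorname{div}\lambda=0$ gives

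$$\operatorname{tr}Q_m=\kappa\operatorname{tr}g''(x_0,y(x_0)).$$

By (2.2), it follows that $\kappa=0$ and $Q_m=0$. Hence $D\lambda=0$ a.e. on $E$.

By (2.12) and Lemma 3(ii), $\lambda$ is a rigid motion in $\Omega\setminus\Sigma$, and thus a.e. in $\Omega$. Therefore $\int\lambda\cdot(z\cdot\nabla)z=-\int z\cdot(D\lambda)z=0$ for all $(z,q)\in\mathcal Z$. Together with $\kappa=0$, this gives $\langle m,F(w)\rangle=\langle m,F'(0)w\rangle=0$ for all $w\in X$.

Lemma 1 thus applies. The space $Y_0$ contains $(0,0,0,1)$, since $F(0,0,0,\sigma)=(0,0,0,\int\sigma^2)$. So there are arbitrarily small $(v,z,q,\sigma)$ at which $F$ equals $(0,0,0,-\delta)$ with some $\delta>0$. The process $(\nu^v,y+z,p+q)$ has the required properties. □

**Theorem 1.** *Assume (2.1), and let $\mu>0$ be arbitrary.*

*(i) If (2.2) holds, then for every relaxed process $(\nu,y,p)$ there is an ordinary process $(\hat u,\hat y,\hat p)$ with*

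$$\int_\Omega h(x,\hat u)=\int_\Omega\bar h,\qquad O(\hat y,\hat p)=O(y,p),\qquad\int_\Omega g(x,\hat y)\le\int_\Omega g(x,y).$$

*The inequality is strict if $(\nu,y,p)$ chatters.*

*(ii) (Bang-bang principle.) The set of values $\big(\int h(x,u),O(y,p)\big)$ attained by ordinary processes is compact and equals the corresponding set for relaxed processes.*

*(iii) If (2.2) holds or $g\equiv0$, then $(\mathsf P)$ has a solution and $\min(\mathsf P)=\min(\mathsf{RP})$.*

*Proof.* Minimize $\int g$ over the compact set of relaxed processes with the given values of $\int\bar h$ and $O$. By Lemma 4, no chattering process is a minimizer. Let $(\hat\nu,\hat y,\hat p)$ be a minimizer, with means $\hat H$ and $\hat h$. Then $\hat\nu_x$ is supported in the compact set

$$\hat S(x):=\{s\in S(x);\ H(x,s)=\hat H(x)\},$$

so $\hat h(x)\in\operatorname{co}h(x,\hat S(x))$ a.e.

By Lyapunov's theorem in Aumann's form [2], a bounded measurable compact-valued map and its convex hull have the same integrals of selections. Together with Filippov's selection lemma [6], this provides a measurable $\hat u(x)\in\hat S(x)$ with $\int h(x,\hat u)=\int\hat h$. Since $H(x,\hat u)=\hat H$, the triple $(\hat u,\hat y,\hat p)$ is an ordinary process. This proves (i).

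Part (ii) follows from (i) with $g=-|r|^2$. For (iii), apply (i) or (ii) to a solution of $(\mathsf{RP})$. □

**Remark.** Condition (2.2) involves neither $\mu$ nor the size of the data. It allows $g''$ to have $n-1$ positive eigenvalues on $\omega$. Outside $\omega$ it imposes nothing, so $g$ may be a convex tracking term there.

## 3. Sharpness of the assumptions.

For a symmetric matrix $A$, define a continuous linear functional on $\mathcal W$ by

$$O_A(y,p):=\int_\Gamma(\mu\partial_{\mathbf n}y-p\mathbf n)\cdot Ax\,dS+\operatorname{tr}A\int_\Omega p\,dx.$$

It is thin if $\operatorname{tr}A=0$. For a solenoidal field $y$, the integrals $\int_\Omega y$ and $\int_\Omega\nabla y$ are determined by the boundary values. Testing the state equation with $Ax$ therefore gives

$$\int_\Omega y\cdot Ay+\int_\Omega H(x,u)\cdot Ax+O_A(y,p)=\text{const},\tag{3.1}$$

with a constant independent of the process.

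**Theorem 2.** *Fix $\Omega$ and $\mu$, and let $g=g(r)$ be of class $C^2$.*

*(i) If $\Delta g(r_0)>0$ for some $r_0$, then some problem $(\mathsf P)$ with this $g$, satisfying (2.1), has no solution. One can take $y_\Gamma\equiv r_0$, $S\equiv\{-1,1\}$ and $\Theta$ linear.*

*(ii) Let $g(r)=r\cdot Ar+l\cdot r$ with $A$ symmetric and $l\in\mathbb R^n$. Then $(\mathsf P)$ has a solution for all admissible $y_\Gamma$ and all data satisfying (2.1) if and only if $\operatorname{tr}A\le0$.*

*Proof.* (i) Let $A$ be the trace-free part of $\frac12g''(r_0)$. Take $H(x,s):=\delta s\,\mathrm e^{x_2}e_1$ with $\delta\in(0,1]$, and take the cost $\int g(y)+\int H(x,u)\cdot Ax+O_A(y,p)$. Put $z:=y-r_0$. By (3.1) and $\int z=0$, this cost equals, up to a constant,

$$\int_\Omega\big(g(r_0+z)-g(r_0)-g'(r_0)\cdot z-z\cdot Az\big)\,dx.\tag{3.2}$$

The integrand is $\frac1{2n}\Delta g(r_0)|z|^2+o(|z|^2)$.

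Every state satisfies $\mu\int|\nabla z|^2=\int H\cdot z$. By this identity, (F2) and interpolation, $\|z\|_\infty\to0$ as $\delta\to0$, uniformly over all processes. Fix $\delta$ so small that (3.2) is at least $c\int|z|^2$ with some $c>0$.

For $u_k:=\operatorname{sign}\sin(kx_1)$ the forces tend to zero in $W^{-1,2}$, so $z_k\to0$ uniformly. The infimum of (3.2) is therefore zero. A minimizer would have $z=0$, and hence $\nabla p=\delta u\,\mathrm e^{x_2}e_1$. Locally, $p$ would depend on $x_1$ alone while $|\partial_1p|=\delta\mathrm e^{x_2}$, which is impossible.

(ii) The case $\operatorname{tr}A>0$ follows from (i), and the case $\operatorname{tr}A<0$ from Theorem 1. If $\operatorname{tr}A=0$, then (3.1) expresses $\int g(y)$ through a control integral and a thin observation. Append these to $h$ and $O$, and apply Theorem 1(iii) with $g\equiv0$. □

The same oscillating controls show that (1.1) has no solution for $A=I$. By (3.1), its cost is then $-\int H\cdot x-O_I(y,p)$ up to a constant. Hence thinness cannot be omitted from Theorem 1. We do not decide the borderline case of a general nonquadratic $g$ for which (2.2) holds only with $\le$.

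## 4. A generalization: controls in the coefficients.

In the model of [5] with inertia [12], the value $u=1$ marks solid and $u=0$ marks fluid. The resistance is $a(u):=\alpha_0+\alpha u$, with finite constants $\alpha_0\ge0$ and $\alpha>0$. For $\vartheta\in[0,1]$, a thin observation $O$ and a lower semicontinuous $\Theta:\mathbb R^M\to(-\infty,+\infty]$, consider

$$(\mathsf P')\quad\begin{cases}\text{Minimize}&\Theta(O(y,p))&\text{(cost functional)}\\ \text{subject to}&-\mu\Delta y+(y\cdot\nabla)y+a(u)y+\nabla p=0,\quad\operatorname{div}y=0,&\text{(state equation)}\\&y|_\Gamma=y_\Gamma,&\text{(boundary condition)}\\&u(x)\in\{0,1\}\ \text{a.e.},\quad\int_\Omega u\,dx\ge\vartheta|\Omega|.&\text{(control constraints)}\end{cases}$$

The integral constraint is the usual upper bound on the fluid volume. The relaxed problem $(\mathsf{RP}')$ allows $0\le u\le1$. Below, a *process* need not satisfy the volume constraint. By (F2), the relaxed processes again form a sequentially compact set.

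The two standard costs are of this form. Put $O^\phi(y,p):=\int_\Gamma(\mu\partial_{\mathbf n}y-p\mathbf n)\cdot\phi\,dS$ for a smooth boundary field $\phi$ with zero total flux. Testing the equation with $y$ and with a constant unit vector $e$ gives

$$\int_\Omega\big(\mu|\nabla y|^2+a(u)|y|^2\big)=O^{y_\Gamma}(y,p)+\text{const},\qquad\int_\Omega a(u)\,y\cdot e=O^e(y,p)+\text{const}.\tag{4.1}$$

These are the dissipated power and the drag.

**Theorem 3.** *Let $y_\Gamma\not\equiv0$, and let $\mu>0$ be arbitrary.*

*(i) Let $(u,y,p)$ be a relaxed process with $0<u<1$ on a set of positive measure. For every sufficiently small $\eta\in O(\mathcal Z)$ there is a process with $\hat u\in\{0,1\}$ a.e. such that*

$$O(\hat y,\hat p)=O(y,p)+\eta,\qquad\int_\Omega\hat u>\int_\Omega u.$$

*(ii) $(\mathsf P')$ has a solution, and $\min(\mathsf P')=\min(\mathsf{RP}')$.*

*(iii) For either cost in (4.1), every solution of $(\mathsf{RP}')$ satisfies $u\in\{0,1\}$ a.e.*

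*Proof.* Put $\beta:=u(1-u)$, $E:=\{\beta>0\}$ and $b:=-\alpha\beta y$. Then $0\le u+v\beta\le1$ whenever $|v|\le1$. With $a=a(u)$ in (2.5) and $X$ as in Lemma 4, define

$$F(v,z,q,\sigma):=\Big(L(z,q)+(z\cdot\nabla)z+\alpha v\beta(y+z),\ O(z,q),\ \int(\sigma^2-v\beta)\Big),$$

with values in $Y:=L^2(\Omega;\mathbb R^n)\times O(\mathcal Z)\times\mathbb R$.

Let $m=(\lambda,m_O,\kappa)$ be a multiplier. As before, $\lambda$ solves (2.3) in $\Omega\setminus\Sigma$, now with $\beta_1=-y$, $\beta_0=(\nabla y)^\top+aI$ and $f=0$. Variation of $v$ gives

$$\alpha\,\lambda\cdot y=\kappa\qquad\text{a.e. on }E.\tag{4.2}$$

Moreover,

$$\langle m,F''(0)(w,w)\rangle=2\int\lambda\cdot(z\cdot\nabla)z+2\alpha\int v\beta\,\lambda\cdot z+2\kappa\int\sigma^2.$$

Again $m\mapsto2\kappa$ is persistent. At a Lebesgue point $x_0\in E\setminus\Sigma$ of $\beta$, insert $w=\varepsilon(v_\varepsilon,z_\varepsilon,q_\varepsilon,0)$ from Lemma 2. The first term tends to zero by (2.8c). By (2.8b), the functional $m\mapsto2\alpha\beta(x_0)\int V_\varphi\,\lambda(x_0)\cdot Z_\varphi$ is persistent.

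Let $m$ be nonnegative. Then $\kappa\ge0$, and (2.7) gives, at almost every point of $E$,

$$\lambda\cdot P_\xi y\le0\qquad\text{for all unit }\xi.\tag{4.3}$$

Summing over an orthonormal basis yields $(n-1)\lambda\cdot y\le0$. By (4.2), $\kappa=0$ and $\lambda\cdot y=0$ a.e. on $E$. Now (4.3) says that $(\lambda\cdot\xi)(y\cdot\xi)\ge0$ for all $\xi\in\mathbb R^n$. The choice $\xi=\lambda-y$ gives $|\lambda||y|=0$ a.e. on $E$.

The state $y$ itself solves (2.3) with $f=0$, and $y\not\equiv0$. By Lemma 3(i), $y\ne0$ a.e. Hence $\lambda=0$ a.e. on $E$, and the same lemma gives $\lambda=0$. Then $m_O$ annihilates $O(\mathcal Z)$, so $m=0$.

Every functional annihilating $Y_0$ is a nonnegative multiplier, so $Y_0=Y$. By Lemma 1, for some $\delta>0$ and all small $\eta\in O(\mathcal Z)$, the equation $F=(0,\eta,-\delta)$ has a solution with $|v|\le1$. This gives a relaxed process with observation $O(y,p)+\eta$ and solid volume at least $\int u+\delta$.

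Among the relaxed processes with this observation, choose one of maximal solid volume. It takes only the values 0 and 1, for otherwise the preceding argument with $\eta=0$ would increase its volume. This proves (i). Part (ii) follows by applying (i) with $\eta=0$ to a relaxed minimizer, unless that minimizer is already 0–1 valued.

For (iii), let $y^\phi$ be the unforced Stokes flow with boundary values $\phi\not\equiv0$. For $(z,q)\in\mathcal Z$, integration by parts gives

$$O^\phi(z,q)=-\int_\Omega(-\mu\Delta z+\nabla q)\cdot y^\phi.$$

By (F1), $O^\phi(\mathcal Z)=\mathbb R$. Part (i) with $\eta<0$ now shows that a design with $|E|>0$ is not optimal. □

## 5. A generalization: nonstationary flows.

Let $n=2$ and $\Omega_T:=(0,T)\times\Omega$, and let $y_0\in C_c^\infty(\Omega;\mathbb R^2)$ be solenoidal. Consider

$$(\mathsf P'')\quad\begin{cases}\text{Minimize}&\int_{\Omega_T}g(t,x,y)+\Theta\big(\int_{\Omega_T}h(t,x,u)\big)&\text{(cost functional)}\\ \text{subject to}&\partial_ty-\mu\Delta y+(y\cdot\nabla)y+\nabla p=H(t,x,u),\quad\operatorname{div}y=0,&\text{(state equation)}\\&y|_\Gamma=0,\quad y(0)=y_0,&\text{(boundary and initial conditions)}\\&u(t,x)\in S(t,x)\ \text{a.e.}&\text{(control constraints)}\end{cases}$$

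By the two-dimensional theory and Solonnikov's estimates [22], every relaxed control has a unique state, and the states are bounded in the parabolic space $W^{2,1}_\gamma(\Omega_T)$ for each $\gamma<\infty$. The linearized problem and its adjoint are uniquely solvable in these spaces.

**Theorem 4.** *Assume (2.1) and (2.2) with $\Omega_T$ in place of $\Omega$ and without $O$. Then $(\mathsf P'')$ has a solution for all $\mu>0$ and $T>0$.*

*Proof.* A relaxed minimizer $(\nu,y)$ exists by compactness, and we may assume its cost to be finite. If it does not chatter, the selection argument in Theorem 1 finishes the proof.

Suppose that it chatters, and define $E,b,b_h,\nu^v$ as in Lemma 4. Let $y^v$ be the state of $\nu^v$. By the implicit function theorem, $\Phi(v):=\int g(t,x,y^v)$ is $C^2$ near $0$ in $L^\infty$. It has a local minimum at $0$ on the subspace $\{\int vb_h=0\}$. On this subspace, therefore,

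$$0\le\Phi''(0)(v,v)=\int_{\Omega_T}z\cdot Qz,\qquad Q:=g''(t,x,y)-2D\lambda.\tag{5.1}$$

Here $z$ solves the linearized problem with force $vb$. The field $\lambda$ solves (2.12) in $\Omega_T$ with $\kappa=1$, the additional term $-\partial_t\lambda$ on the left, and zero boundary and terminal values. In particular, $Q$ is bounded.

The proof of (2.8a) carries over with the following substitutions.

- Take $\varphi\in C_c^\infty(\mathbb R\times\mathbb R^2)$, the same $Z_\varphi$, and $V_\varphi:=\mu\Delta^2\varphi-\partial_t\Delta\varphi$. Then $(\partial_t-\mu\Delta)Z_\varphi-V_\varphi b_0$ is a spatial gradient.
- Rescale by $((t-t_0)/\varepsilon^2,(x-x_0)/\varepsilon)$, with the factors $\varepsilon^{-4}$ for $v$ and $\varepsilon^{-2}$ for $\zeta$. Use Lebesgue points with respect to parabolic cylinders.
- Let $\mathcal S$ solve the nonstationary Stokes problem with zero initial value. Then $\mathcal SK$ is compact on $L^2(\Omega_T)$ by the Aubin–Lions lemma.
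- In the duality estimate, use the backward solution operator $\mathcal S^*:L^2\to W^{2,1}_2$. On a cylinder of size $\varepsilon$, the parabolic Poincaré inequality approximates $\mathcal S^*f$ by a time-independent affine field with $L^2$-error at most $C\varepsilon^2\|f\|_{L^2}$.

Thus (5.1) gives $\int Z_\varphi\cdot Q(t_0,x_0)Z_\varphi\ge0$ for almost every $(t_0,x_0)\in E$ and all $\varphi$. Take $\varphi=k^{-2}\chi(t,x)\cos(k\xi\cdot x)$ and argue as after (2.13). We find that $Q$ is positive semidefinite a.e. on $E$. This contradicts $\operatorname{tr}Q=\operatorname{tr}g''<0$. □
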